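# A Short Proof That a Class of Nonlinear Integer Programs Is Solvable by a Single Linear Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer showed that a separable convex function can be minimized over the integer points of a non-empty set $\{x \mid Ax=b,\ x\ge 0\}$ by solving one linear program, provided that $A$ is totally unimodular, $b$ is integer, and bounds on the set are known. He gave two such linear programs, with a different proof for each. We give one short argument that covers both. It needs no piecewise-linear interpolant, no analysis of an enlarged constraint matrix, and no theorem on integer polyhedra.

## 1. Introduction

Integer programs of the form

$$
\text{(1.1)}\qquad \min_x\ f(x)\equiv\sum_{i=1}^n f_i(x_i)\qquad \text{s.t. } Ax=b,\ x\ge 0,\ x \text{ integer},
$$

with each $f_i$ convex, $A$ totally unimodular,\* and $b$ integer, include convex-cost flow and resource allocation problems and have been studied extensively [2, 3, 5, 6]. Meyer [6, Theorem 2.3] proved that, when the constraints are feasible and bounds on the variables are known, (1.1) is solved by any optimal extreme point of a single linear program, the *δ-formulation*. By a separate and longer argument he proved the same for the *λ-formulation* [6, Theorems 3.1 and 3.2].

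The usual proofs rest on two earlier results. One is the representation of a convex piecewise-linear function as the optimal value of a linear program [1]. The other is the Hoffman–Kruskal theorem [4], by which a totally unimodular system with integer right-hand side has only integer extreme points.

We will show that neither is needed. In either formulation, a non-integer $x_i$ can be moved slightly in both directions by adjusting its own auxiliary variables. By total unimodularity, the equations $Ax=b$ cannot hold all the non-integer components fixed. Hence an extreme point has none. Beyond the definitions, we use only Cramer's rule and the fact that a polytope is the convex hull of its extreme points.

Section 2 contains the complete proof of Meyer's main theorem and a comparison with earlier derivations. Section 3 applies the same proof to the λ-formulation.

---

\*That is, every square submatrix has determinant $0$, $1$ or $-1$. We call a vector integer when each of its components is.

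## 2. The Equivalent Linear Program

We work under the hypotheses of [6]:

(A) the set $F\equiv\{x\mid Ax=b,\ x\ge0\}$ lies in the box $\ell\le x\le u$, where $\ell$ and $u$ are non-negative integer vectors;

(B) $F$ is non-empty;

(C) $A$ is totally unimodular and $b$ is integer;

(D) each $f_i$ is real-valued and convex on $[\ell_i,u_i]$.

The linear program attaches a vector $w_i$ of auxiliary variables to each $x_i$:

$$
\text{(2.1)}\qquad
\begin{aligned}
\min_{x,w}\ & \sum_{i=1}^n C_i(w_i)\\
\text{s.t. } & Ax=b,\quad x\ge 0,\\
& x_i=X_i(w_i),\quad w_i\in Q_i\qquad (i=1,\dots,n).
\end{aligned}
$$

Here $Q_i$ is a polytope, whose extreme points we call *corners*, and $X_i$ and $C_i$ are affine functions. In the δ-formulation [6, (2.5)], $Q_i$ is the unit cube with coordinates $w_{i,j}$ $(j=\ell_i,\dots,u_i-1)$, and

$$
\text{(2.2)}\qquad X_i(w_i)=\ell_i+\sum_j w_{i,j},\qquad C_i(w_i)=f_i(\ell_i)+\sum_j\,[f_i(j+1)-f_i(j)]\,w_{i,j}.
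$$

We need only one property of these data:

> **(P)** The values of $X_i$ at the corners of $Q_i$ are exactly the integers in $[\ell_i,u_i]$. For each such integer $k$, the least value of $C_i$ at a corner with $X_i=k$ is $f_i(k)$.

To check (P), note that a corner with $X_i=k$ is a 0–1 vector selecting $k-\ell_i$ of the increments $f_i(j+1)-f_i(j)$. The increments are non-decreasing by (D). It is therefore cheapest to select the first $k-\ell_i$ of them, and $C_i$ then telescopes to $f_i(k)$.

**Lemma 2.1:** If (C) holds and each $X_i$ is integer at the corners of $Q_i$, then $x$ is integer at every extreme point $(x,w)$ of (2.1).

**Proof:** Let $(x,w)$ be feasible, and suppose that $S\equiv\{i\mid x_i \text{ is not an integer}\}$ is non-empty. Let $A_S$ consist of the columns of $A$ indexed by $S$. Since $b$ and the other components of $x$ are integer, so is $A_Sx_S$. If the columns of $A_S$ were independent, some $|S|$ of its rows would form a matrix of determinant $\pm1$, and Cramer's rule would make $x_S$ integer. So there is an $h\ne0$ with $Ah=0$ and $h_i=0$ for $i\notin S$.

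For $i\in S$, write $w_i$ as a convex combination of corners, and let $v_i$ be a corner with positive weight. Then $w_i+t(v_i-w_i)\in Q_i$ for all small $t$ of either sign, because the weights remain non-negative. Also $X_i(v_i)\neq x_i$, because $X_i(v_i)$ is an integer. Set

$$
g_i=\frac{h_i}{X_i(v_i)-x_i}\,(v_i-w_i)\quad (i\in S),\qquad g_i=0\quad (i\notin S),
$$

so that $X_i(w_i+tg_i)=x_i+th_i$ for all $i$ and $t$. As $x_i>0$ for $i\in S$, both points $(x,w)\pm\varepsilon(h,g)$ are feasible for small $\varepsilon>0$. Thus $(x,w)$ is not extreme. □

**Theorem 2.2** (Meyer [6, Theorem 2.3]): Under (A)–(D), the problem (1.1) and the δ-formulation (2.1)–(2.2) both have optimal solutions, and their optimal values agree. For every optimal extreme point $(x^*,w^*)$ of the linear program, $x^*$ solves (1.1).

**Proof:** By (P), $X_i$ maps $Q_i$ onto $[\ell_i,u_i]$. So by (A) and (B) the feasible set of (2.1) is a non-empty polytope, and an optimal extreme point exists. Let $(x^*,w^*)$ be any such point. By Lemma 2.1, $x^*$ is feasible for (1.1). For every $z$ feasible for (1.1), we have

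$$
f(x^*)\ \le\ \sum_{i=1}^n C_i(w_i^*)\ \le\ f(z).
$$

The first inequality holds because the convex function $f_i\circ X_i-C_i$ is non-positive at the corners of $Q_i$ by (P), and hence on all of $Q_i$. The second holds because (P) supplies corners that extend $z$ to a feasible point of (2.1) with cost $f(z)$. Thus $x^*$ solves (1.1), and taking $z=x^*$ shows that the optimal values agree. □

Meyer also notes that $w$ itself is integer at an extreme point of the δ-formulation. This follows as well. Since $\sum_j w_{i,j}=x_i-\ell_i$ is an integer, a fractional $w_{i,j}$ would be accompanied by a second one. The two could then be shifted by $\pm\varepsilon$ in opposite directions, contradicting extremality.

We now compare this proof with the three other derivations known to us.

*The enlarged matrix.* The proof in [6, section 2] replaces each $f_i$ by its piecewise-linear interpolant and quotes the representation of that interpolant. It then shows in two lemmas that the whole constraint matrix is totally unimodular, and invokes the integrality of extreme points.

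*Repeated columns.* Eliminating $x$ from the δ-formulation leaves a matrix made of copies of the columns of $A$, which is again totally unimodular. This device appears in Hochbaum and Shanthikumar [3], and for networks it is the classical use of parallel arcs [1, 6]. It shortens Meyer's two lemmas but keeps the representation and the Hoffman–Kruskal theorem. It is also specific to the δ-formulation.

*The unit box.* The sum of the interpolants is affine on the box $\lfloor x\rfloor\le z\le\lceil x\rceil$ around a continuous minimizer $x$. The Hoffman–Kruskal theorem then gives an integer minimizer in that box. This argument is standard for box-integer polyhedra and integrally convex functions; see [7] for a survey of those notions. It shows that some minimizer is integer. To reach the conclusion about *every* optimal extreme point, one still needs the representation and a further argument.

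The last two derivations are brief once their quoted results are granted. The proof above has no such prerequisites, and it covers the second formulation without change.

Its individual tools are classical. The use of Cramer's rule is that of Veinott and Dantzig [8], and perturbing fractional components is a standard way to disprove extremality. Meyer's proof of [6, Theorem 3.1] also turns on the linear independence of certain columns of $A$, which he obtains by classifying basic variables and changing coordinates. The simplification here comes from selecting columns by whether $x_i$ is an integer, and from comparing costs only at corners.

## 3. The λ-formulation

In the λ-formulation [6, (3.4)], $Q_i$ is the simplex $\{w_i\ge0\mid\sum_j w_{i,j}=1\}$, with one coordinate for each breakpoint $j=\ell_i,\dots,u_i$, and

$$
\text{(3.1)}\qquad X_i(w_i)=\sum_j j\,w_{i,j},\qquad C_i(w_i)=\sum_j f_i(j)\,w_{i,j}.
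$$

The feasible set need not be an integer polytope, so the Hoffman–Kruskal theorem does not apply to it. For example, with the single equation $x_1=1$ and breakpoints $0,1,2$, the weights $(\tfrac12,0,\tfrac12)$ give an extreme point. This causes no difficulty for the argument of section 2.

**Theorem 3.1** (Meyer [6, Theorems 3.1 and 3.2]): Under (A)–(D), $x$ is integer at every extreme point of the λ-formulation, and the conclusions of Theorem 2.2 hold for this formulation.

**Proof:** The corners of $Q_i$ are the unit vectors, and at the one indexed by $j$ we have $X_i=j$ and $C_i=f_i(j)$. So (P) holds, and the proofs in section 2 used no other property of the formulation. □

Lemma 2.1 also gives the version with fewer breakpoints, which underlies the column-generation method of [6].

**Corollary 3.2** (cf. [6, Corollary 3.3]): Assume (C), and let $j$ in (3.1) range over any finite non-empty set of integers at which $f_i$ is real-valued. If the resulting program (2.1) is feasible, then requiring $x$ to be integer does not change its optimal value.

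**Proof:** The feasible set is a non-empty polytope, so some extreme point is optimal. By Lemma 2.1, $x$ is integer there. □

## 4. Conclusions

Under hypotheses (A)–(D), both of Meyer's linear programs solve (1.1) for the same reason. Each represents $x_i$ by a polytope whose corners give the integer values of $x_i$, the cheapest corner for each value having the correct cost. Total unimodularity then makes $x$ integer at every extreme point, and convexity extends the comparison of costs from the corners to the whole polytope. The proof applies unchanged to any other formulation (2.1) with property (P).
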